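# Boundary Stabilization of the Multi-dimensional Anti-stable Wave Equation under the Geometric Control Condition: A Curvature Threshold and a Loss of Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wave equation in a smooth bounded domain of $\mathbb R^n$, $n\ge2$, with the anti-damping condition $\partial_\nu w=qw_t$, $q>0$, on a part $\Gamma_0$ of the boundary. Control and measurement act on the remaining part, which is assumed to satisfy the geometric control condition. In one dimension this system can be stabilized whenever $q\ne1$. We prove that in higher dimensions it can never be stabilized in the energy space, and we study when it can be stabilized with a finite loss of derivatives.

If $q<1$, or if $q=1$ and the mean curvature is nonpositive near $\overline{\Gamma_0}$, then sufficiently smooth compatible initial states decay at any prescribed rate under a state feedback, and are brought to rest by a time-varying output feedback. If $q>1$, or if $q=1$ and the mean curvature is positive somewhere on $\Gamma_0$, then a generic smooth initial velocity has no finite-energy solution, whatever the control. These alternatives are exhaustive when $q\neq1$ or when $\Gamma_0$ is a union of boundary components. For $q<1$, the state feedback loses exactly one derivative when $\Gamma_0$ is the inner of two nested convex surfaces of positive curvature. In other domains the loss can be arbitrarily large.

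## 1 Introduction

The string with anti-damping at its uncontrolled end is a standard example in boundary control. It has infinitely many unstable eigenvalues. Smyshlyaev and Krstic [21] stabilized it by backstepping for every value of the anti-damping coefficient except $q=1$. Later designs such as [1, 3] are also one-dimensional.

For the unstable heat equation, Feng, Lang and Liu [9] reached general multi-dimensional domains by combining spectral truncation with dynamics compensation; see also [17]. They closed with the problem of treating unstable and anti-stable multi-dimensional wave equations. Spectral truncation needs finitely many unstable modes, so it does not apply to the anti-stable equation. This paper treats that equation, and the answer differs from the one-dimensional one.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward unit normal $\nu$. Let $\Gamma_0,\Gamma_1$ be disjoint nonempty open subsets of $\Gamma$ with $\Gamma=\overline{\Gamma_0}\cup\Gamma_1$, whose interface has measure zero. For a constant $q>0$ we consider

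$$
\begin{cases}
w_{tt}=\Delta w &\text{in }\Omega,\\
\partial_\nu w=qw_t\ \text{ on }\Gamma_0,\qquad \partial_\nu w=u &\text{on }\Gamma_1,\\
y=w|_{\Gamma_1},
\end{cases}\tag{1.1}
$$

with control $u$ and output $y$. The state is $\mathbf w=(w,w_t)$. We put

$$\mathcal H=H^1(\Omega)\times L^2(\Omega),\qquad \mathcal U=L^2(\Gamma_1),\qquad \mathcal D_k=H_0^{k+1}(\Omega)\times H_0^k(\Omega).$$

A *trajectory* on $[0,T]$ is a solution with $\mathbf w\in C([0,T];\mathcal H)$, $w|_\Gamma\in H^1(0,T;L^2(\Gamma))$ and $u\in L^2(0,T;\mathcal U)$. A result for initial states in $\mathcal D_k$ is said to *lose $k$ derivatives*. We write $\kappa$ for the sum of the principal curvatures of $\Gamma$, with the sign that makes it positive when $\Omega$ is a ball.

Rays are the generalized rays of Melrose and Sjöstrand [16]. A boundary point of a ray is *nondiffractive* if the straight line through it in the direction of the ray leaves $\overline\Omega$ at arbitrarily small positive or negative times. The first assumption is the geometric control condition of [2].

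**Assumption 1.1.** Every ray defined on $[0,T]$ meets $\Gamma_1$ at a nondiffractive point at some time in $(0,T)$.

**Assumption 1.2.** Either $q<1$, or $q=1$ and $\kappa\le0$ in a neighbourhood of $\overline{\Gamma_0}$.

**Theorem 1.1.**

1. Under Assumptions 1.1 and 1.2 there is an integer $k$ with the following properties. Every state in $\mathcal D_k$ can be steered to rest at time $T$. For every $\omega>0$, a time-invariant state feedback gives
$$\|\mathbf w(t)\|_{\mathcal H}\le C_\omega e^{-\omega t}\|\mathbf w(0)\|_{\mathcal D_k}.$$
A time-varying output feedback brings every state in $\mathcal D_k$ to rest at time $2T$.

2. Suppose that $q>1$, or that $q=1$ and $\kappa>0$ at some point of $\Gamma_0$. For all $w_1$ outside a meagre subset of $\bigcap_kH_0^k(\Omega)$, no trajectory issues from $(0,w_1)$ on any time interval, whatever the control.

3. For every $q>0$ and every domain, at least one derivative is lost. Let $q<1$. If $\Omega$ lies between two nested convex surfaces of positive curvature and $\Gamma_0$ is the inner one, then $k=1$ suffices for steering to rest and for the state feedback. For every $N$ there are a convex domain and a partition of its boundary, satisfying Assumption 1.1, for which at least $N$ derivatives are lost.

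In particular, suppose that Assumption 1.1 holds and that $\Gamma_0$ is a union of components of $\Gamma$. Then (1.1) is stabilizable with a finite loss of derivatives **if and only if $q<1$, or $q=1$ and $\kappa\le0$ on $\Gamma_0$**. For $q\ne1$ the equivalence holds for every partition satisfying Assumption 1.1. Thus the range $q>1$, which is harmless in one dimension, becomes impossible. The value $q=1$, which is excluded in one dimension, becomes possible.

The following computation explains the three regimes. It is not used in the proofs.

**Example 1.1.** In the half-space $r>0$, the function $e^{st+i\xi\cdot x'-r\sqrt{s^2+|\xi|^2}}$ satisfies the anti-damping condition when $\sqrt{s^2+|\xi|^2}=qs$. For $q>1$ there are real roots $s=|\xi|/\sqrt{q^2-1}$, which are unbounded. For $q<1$ the roots are imaginary. They correspond to rays whose angle with the normal has cosine $q$, and at this angle the reflection coefficient is infinite. For $q=1$ the leading terms cancel. On a curved boundary the next terms give $|\xi|^2/(2s)=\kappa/2$. This is a heat equation along $\Gamma_0$, which runs forward if $\kappa<0$ and backward if $\kappa>0$.

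Several ingredients have a history in the theory of hyperbolic mixed problems. The failure of energy estimates for such boundary conditions is classical [18]. Well-posedness with loss for $q<1$ belongs to the theory of Ikawa [10] and Eskin [8], and the case $q>1$ is an instance of the Lax–Mizohata phenomenon [11]. Amplification at a critical angle, and its accumulation in a strip, are studied in [4, 6]. We do not claim these phenomena as new. For the dissipative problem with $q=1$, Majda [14] studied disappearing solutions, and Petkov [19] showed that the exterior of a ball has no eigenvalues in the left half-plane.

Our treatment of glancing frequencies follows an idea of Vodev [23]. The feedback is a Gramian feedback of the kind used in [12, 22] for reversible systems. To our knowledge, the curvature criterion at $q=1$, the observability inequality of Section 3 and the stabilization results are new.

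We now put the system in abstract form. Fix $\beta\in C_c^\infty(\Gamma_1)$ with $\beta\ge0$ and $\beta\not\equiv0$, and set

$$W=2\beta-\kappa .$$

If $q=1$ and Assumption 1.2 holds, we choose $\beta$ so that $W\ge0$ on $\Gamma$ and $W$ does not vanish identically on any component of $\Gamma$. This is possible because $\kappa$ cannot vanish identically on a closed hypersurface. Introduce a new control $v$ by

$$u=qy_t-\beta y+v. \tag{1.2}$$

The boundary condition becomes $\partial_\nu w+\beta w-qw_t=1_{\Gamma_1}v$ on all of $\Gamma$. Reversing time gives the dissipative problem

$$z_{tt}=\Delta z\ \text{ in }\Omega,\qquad \partial_\nu z+\beta z+qz_t=1_{\Gamma_1}v\ \text{ on }\Gamma. \tag{1.3}$$

Give $\mathcal H$ the norm $\|(f,g)\|^2=\int_\Omega(|\nabla f|^2+|g|^2)+\int_\Gamma\beta|f|^2$, and define

$$A(f,g)=(g,\Delta f),\qquad D(A)=\{(f,g)\in H^2\times H^1:\ \partial_\nu f+\beta f+qg=0\text{ on }\Gamma\}.$$

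The operator $A$ is invertible, has compact resolvent and generates a contraction semigroup $S(t)$. Its adjoint is $A^*=\Theta A\Theta$, where $\Theta(f,g)=(f,-g)$. Hence $\mathcal D_k\subset D(A^{*k})$ continuously.

By the energy identity, (1.3) is well posed for $v\in L^2$ and has $z_t|_\Gamma\in L^2$. With $B^*(f,g)=g|_{\Gamma_1}$, the operator

$$\Psi_T\mathbf z=B^*S(\cdot)\mathbf z,\qquad \Psi_T:\mathcal H\to L^2(0,T;\mathcal U),$$

is therefore bounded, uniformly in $T$. It follows that trajectories of (1.1) on $[0,T]$ correspond one-to-one to pairs $(\mathbf w(T),v)\in\mathcal H\times L^2(0,T;\mathcal U)$. Green's formula gives

$$\mathbf w(t)=S(t'-t)^*\mathbf w(t')-\Psi_{t'-t}^*\,v(t+\cdot),\qquad t\le t'. \tag{1.4}$$

Section 2 proves the main estimate, and Section 3 derives an observability inequality from it. Sections 4 and 5 contain the state feedback and the observer. Section 6 proves the negative results, Section 7 the exact loss of one derivative, and Section 8 concludes. Two auxiliary lemmas are in the Appendix.

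Throughout, function spaces are complex and $\Box=\partial_t^2-\Delta$. The space $\mathcal H_{-N}$ is the completion of $\mathcal H$ for the norm $\|\mathbf z\|_{-N}=\|A^{-N}\mathbf z\|$.

## 2 A frequency-domain estimate

Near $\Gamma$ we use normal coordinates $(r,x')\in[0,\delta_0]\times\Gamma$, where $r$ is the distance to $\Gamma$. The volume element is $J\,dr\,dx'$, with $J=1$ and $\partial_r\log J=-\kappa$ at $r=0$. For $\tilde w=J^{1/2}w$ we have

$$J^{1/2}\Delta w=\partial_r^2\tilde w-L(r)\tilde w,\qquad \partial_\nu w=-\partial_r\tilde w-\tfrac\kappa2\tilde w\ \text{ on }\Gamma. \tag{2.1}$$

Here $L(r)$ is a self-adjoint elliptic operator of second order on $L^2(\Gamma)$, with principal symbol $\ell(r,x',\xi)=|\xi|_r^2$. If $\Delta w=s^2w$, then Green's formula gives

$$\operatorname{Re}s\,\big(\|\nabla w\|^2_{L^2(\Omega)}+|s|^2\|w\|^2_{L^2(\Omega)}\big)=\operatorname{Re}\Big(\bar s\int_\Gamma\partial_\nu w\,\bar w\Big). \tag{2.2}$$

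We use the semiclassical calculus on $\Gamma$ [7, Appendix E], [24, Chapter 14]. We write $\mathcal S^m$ for the operators of order $m$ that depend smoothly on $r$. If $\psi$ is smooth and constant for large arguments, then $\psi(h^2L(r))\in\mathcal S^0$. Its principal symbol is $\psi(\ell)$, and it is microsupported where $\ell\in\operatorname{supp}\psi$. A prime denotes $\partial_r$, except in $x'$.

**Proposition 2.1.** Under Assumption 1.2 there is $C_0$ such that

$$\|w\|_{L^2(\Gamma)}\le|s|^2\,\|\partial_\nu w+\beta w-qsw\|_{L^2(\Gamma)}$$

for all $s\in\Lambda=\{\operatorname{Re}s\ge C_0\log(2+|\operatorname{Im}s|)\}$ and all $w\in H^2(\Omega)$ with $\Delta w=s^2w$.

*Proof.* Suppose that the estimate fails for every $C_0$. We obtain a sequence $(s,w)$, whose index we omit. Put

$$\gamma=\operatorname{Re}s,\quad h=|s|^{-1},\quad \zeta=hs,\quad f=w|_\Gamma,\quad b=h(\partial_\nu w+\beta w-qsw).$$

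In this proof $\|\cdot\|$ is the norm of $L^2(\Gamma)$, and $\|\cdot\|_c$ is the $L^2$ norm on the collar. Along the sequence,

$$\gamma\to\infty,\qquad \gamma/\log(1/h)\to\infty,\qquad \|f\|=1,\qquad \|b\|\le h^3 .$$

We may assume that $\zeta\to\zeta_0$. Since $h\partial_\nu w$ is bounded in $L^2(\Gamma)$, (2.2) gives

$$\|w\|^2_{L^2(\Omega)}+\|h\nabla w\|^2_{L^2(\Omega)}\le C/\gamma. \tag{2.3}$$

By (2.1),

$$h^2\tilde w''=(\zeta^2+h^2L)\tilde w,\qquad h\tilde w'(0)=-q\zeta f+\tfrac h2Wf-b. \tag{2.4}$$

Fix $0<\varepsilon<1/8$. We show that $\limsup\|f\|\le C\varepsilon^{1/4}$ with $C$ independent of $\varepsilon$, which is a contradiction.

**Step 1: glancing frequencies.** If $\zeta_0\neq\pm i$, put $\chi=0$ and go to Step 2. Otherwise $h\gamma=\operatorname{Re}\zeta\to0$. Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[1-\varepsilon,1+\varepsilon]$ and supported in $[1-2\varepsilon,1+2\varepsilon]$. Let $\eta(r)$ be a fixed cutoff in the collar, equal to $1$ near $r=0$. Set

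$$V=\eta\,\chi(h^2L(r))\tilde w,\qquad G=h^2L+\operatorname{Re}\zeta^2 .$$

By (2.3) and (2.4),

$$h^2V''=(G+i\operatorname{Im}\zeta^2)V+F,\qquad \|F\|_c\le C_\varepsilon h\gamma^{-1/2},\qquad \gamma\|V\|_c^2\le C. \tag{2.5}$$

For each $r$, spectral localization gives $\|GV\|\le3\varepsilon\|V\|$ and $\|G'V\|\le C\|V\|$. Also $|\operatorname{Im}\zeta^2|\le2h\gamma$, and $hV'(0)=-q\zeta\,\chi(h^2L)f+O(h)$.

Pair (2.5) with $V$, integrate by parts and take real parts. This gives $\|hV'\|_c^2\le3\varepsilon\|V\|_c^2+C_\varepsilon h$. Hence

$$\gamma\|hV'\|_c^2\le C\varepsilon+o(1).$$

Next, integrate in $r$ the identity

$$\frac d{dr}\big(\|hV'\|^2-\langle GV,V\rangle\big)=2\operatorname{Re}\langle i\operatorname{Im}\zeta^2\,V+F,V'\rangle-\langle G'V,V\rangle .$$

We obtain

$$\|hV'(0)\|^2\le3\varepsilon+4\gamma\|V\|_c\|hV'\|_c+C_\varepsilon/\gamma\le C\varepsilon^{1/2}+o(1).$$

Since $q>0$, it follows that

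$$\limsup\|\chi(h^2L(0))f\|\le C\varepsilon^{1/4}. \tag{2.6}$$

**Step 2: a factorization.** Let $\rho=\sqrt{\zeta^2+\ell}$, with $\operatorname{Re}\rho>0$. Then

$$2(\operatorname{Re}\rho)^2=|\zeta^2+\ell|+\ell+\operatorname{Re}\zeta^2\ge2(\operatorname{Re}\zeta)^2,$$

so $\operatorname{Re}\rho\ge h\gamma$. If $\zeta_0=\pm i$, take $\theta\in C_c^\infty((1-\varepsilon/2,1+\varepsilon/2))$ with $0\le\theta\le1$ and $\theta=1$ near $1$. Otherwise put $\theta=0$. The symbol

$$\tilde\rho=(1-\theta(\ell))\rho+\theta(\ell)$$

is elliptic of order one, uniformly along the sequence, and $\operatorname{Re}\tilde\rho\ge h\gamma$.

Let $\mathcal I^m$ be the set of finite sums of operators $h^2ZD$. Here $Z\in\mathcal S^m$, and $D$ is a differential operator on $\Gamma$ of order at most two, smooth in $r$ and independent of $h$. Define

$$M=\operatorname{Op}\Big(\frac{\tilde\rho^2-\rho^2}{\ell}\Big)h^2L,\qquad E_0=\zeta+\operatorname{Op}\Big(\frac{\tilde\rho-\zeta}{\ell}\Big)h^2L .$$

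The second quotient is smooth at $\ell=0$, where it equals $(\rho+\zeta)^{-1}$. Define recursively

$$R_j=E_j^2-hE_j'-\zeta^2-h^2L-M,\qquad E_{j+1}=E_j-\operatorname{Op}\Big(\frac1{2\tilde\rho}\Big)R_j .$$

The symbol calculus gives $R_j\in h^{j+1}\mathcal S^{1-j}$. Since $E_j^2-\zeta^2=(E_j+\zeta)(E_j-\zeta)$, induction also gives $R_j\in\mathcal I^0$ and $E_j-\zeta\in\mathcal I^{-1}$. Put $E=E_3$ and $R=R_3$. Then $E$ has principal symbol $\tilde\rho$, and

$$E^2-\zeta^2=h^2L+hE'+M+R,\qquad R=O(h^4),\qquad E-\zeta,\ E'\in\mathcal I^{-1}. \tag{2.7}$$

The operator $M$ is microsupported where $\ell\in\operatorname{supp}\theta$.

The function $U=(h\partial_r+E)\tilde w$ is bounded in $\|\cdot\|_c$. By (2.4) and (2.7),

$$(h\partial_r-E)U=-(M+R)\tilde w,\qquad U(0)=Pf-b,\qquad P:=E(0)-q\zeta+\tfrac h2W. \tag{2.8}$$

**Step 3: the incoming wave is small.** Call a smooth function $\psi$ *admissible* if it is constant for large arguments and, when $\zeta_0=\pm i$, its support misses $[1-\varepsilon/2,1+\varepsilon/2]$. We claim that

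$$\|\psi(h^2L(0))U(0)\|=O(h^3)\qquad\text{for admissible }\psi. \tag{2.9}$$

We choose symbols $a_0,\dots,a_4$ of order zero for $0\le r\le\delta$, and a number $m\ge h\gamma$. We require $a_0|_{r=0}=1$ near $\operatorname{supp}\psi(\ell)$, $a_{j+1}=1$ near $\operatorname{supp}a_j$, and $\theta(\ell)=0$ near $\operatorname{supp}a_4$. After splitting $\psi$, there are three cases.

* If $\zeta_0\ne\pm i$, take $a_j=1$ and $m=h\gamma$.
* If $\zeta_0=\pm i$ and $\operatorname{supp}\psi\subset(1+\varepsilon/2,\infty)$, take for $a_j$ functions of $\ell$. Take for $m$ a positive constant below $\operatorname{Re}\rho$ near their supports.
* If $\zeta_0=\pm i$ and $\operatorname{supp}\psi\subset(-\infty,1-\varepsilon/2)$, take $m=h\gamma$. Let the $a_j$ solve the real transport equation $\partial_ra_j=-i\zeta_0\{\sqrt{1-\ell},a_j\}$. For small $\delta$ their supports stay in $\{\ell<1-\varepsilon/2\}$. There $\rho=\zeta_0\sqrt{1-\ell}+O(h\gamma)$ with all derivatives, because $|\zeta-\zeta_0|\le2h\gamma$.

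Put $Z_j=\operatorname{Op}(a_j)$. The leading symbol of $hZ_j'-[E,Z_j]$ is $h(\partial_ra_j+i\{\rho,a_j\})$. So in each case this operator belongs to $hm\,\mathcal S^0$, and it is microsupported in $\operatorname{supp}a_j$.

Now take $\eta$ supported in $[0,\delta)$ and equal to $1$ on $[0,\delta/2]$, and let $V_j=\eta Z_jU$. By (2.8),

$$(h\partial_r-E)V_j=F_j:=\eta\,(hZ_j'-[E,Z_j])U+h\eta'Z_jU-\eta Z_j(M+R)\tilde w .$$

Let $\|V\|_\gamma^2=\int_0^\delta e^{-\gamma r}\|V(r)\|^2dr$. Since $\gamma/\log(1/h)\to\infty$, the weight is $O(h^\infty)$ on $\operatorname{supp}\eta'$. Therefore

$$\|F_j\|_\gamma\le C\big(hm\|V_{j+1}\|_\gamma+h^4\big),\qquad j\le3. \tag{2.10}$$

The sharp Gårding inequality gives $\operatorname{Re}\langle EV_j,V_j\rangle\ge(m-Ch)\|V_j\|^2-O(h^\infty)\|U\|^2$. Differentiate $e^{-\gamma r}\|V_j(r)\|^2$, integrate over $[0,\delta]$, and use $m/h\ge\gamma\to\infty$. The result is

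$$\|V_j(0)\|^2+\frac m{4h}\|V_j\|_\gamma^2\le\frac C{hm}\|F_j\|_\gamma^2+O(h^\infty). \tag{2.11}$$

Thus $\|V_j\|_\gamma\le C(h\|V_{j+1}\|_\gamma+h^3)$. Starting from $\|V_4\|_\gamma=O(1)$, we get $\|V_1\|_\gamma=O(h^3)$. Then $\|F_0\|_\gamma=O(h^4)$, and (2.11) gives $\|V_0(0)\|=O(h^3)$. This proves (2.9).

From now on all operators are taken at $r=0$, and we write $\psi$ for $\psi(h^2L(0))$. By (2.8) and (2.9),

$$\|\psi Pf\|\le C(h^3+\|b\|)\qquad\text{for admissible }\psi. \tag{2.12}$$

**Step 4: the case $q<1$.** Let $f_1=(1-\chi)f$. By (2.12) and the commutator estimate, $\|Pf_1\|=O(h)$. Since $\operatorname{Re}(\tilde\rho-q\zeta)\ge(1-q)h\gamma$, the sharp Gårding inequality gives

$$\big((1-q)h\gamma-Ch\big)\|f_1\|^2\le\operatorname{Re}\langle Pf_1,f_1\rangle\le Ch .$$

Hence $f_1\to0$, and (2.6) completes the proof in this case. Note that Steps 1 and 4 use only $\|b\|\le h$.

**Step 5: the case $q=1$.** Away from $\operatorname{supp}\theta(\ell)$, the principal symbol of $P$ is $\rho-\zeta=\ell/(\rho+\zeta)$. It is elliptic except at $\ell=0$. By (2.12), $\|\psi f\|=O(h^3)$ for every admissible $\psi$ that vanishes near $0$.

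Take $\chi_0\in C_c^\infty((-1/2,1/2))$ equal to $1$ near $0$, and let $f_0=\chi_0f$. Then $f=f_0+\chi f+O(h^3)$. The commutator $[P,\chi_0]$ is microsupported where $f$ is $O(h^3)$, so

$$Pf_0=\chi_0Pf+[P,\chi_0]f=O(h^3).$$

As $f_0$ is microlocalized in a compact set, we may apply $E+\zeta$ to this relation. Using (2.7), $Mf_0=O(h^\infty)$ and $h\zeta=h^2s$, we find

$$h^2(L+sW)f_0=-hE'f_0-\tfrac h2(E-\zeta)Wf_0+O_{L^2}(h^3).$$

Operators in $\mathcal S^0$ are bounded on the ordinary Sobolev spaces $H^{\pm1}(\Gamma)$, uniformly in $h$. Indeed, their commutators with vector fields lie in $\mathcal S^0$, and one then uses duality. Hence an operator in $\mathcal I^{-1}$ maps $H^1(\Gamma)$ to $H^{-1}(\Gamma)$ with norm $O(h^2)$. It follows that

$$\|(L+sW)f_0\|_{H^{-1}(\Gamma)}\le C|s|^{-1}\big(1+\|f_0\|_{H^1(\Gamma)}\big).$$

By Lemma A.1, $f_0\to0$. Together with (2.6), this completes the proof. ∎

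## 3 Preliminaries on feedback design

Proposition 2.1 lets us run the dissipative problem backward, at the price of finitely many derivatives. The passage from a logarithmic region to such a statement is classical [5].

**Lemma 3.1.** Under Assumption 1.2, for each $T>0$ there are an integer $k_0$ and an operator $G\in\mathcal L(\mathcal H)$, commuting with $A^{-1}$ and $S(T)$, such that

$$GS(T)=S(T)G=(-A)^{-k_0}. \tag{3.1}$$

*Proof.* Let $s\in\Lambda$ and $(s+A)(f,g)=(F_1,F_2)$. Then $g=F_1-sf$, and

$$(\Delta-s^2)f=F_2-sF_1,\qquad \partial_\nu f+\beta f-qsf=-qF_1\ \text{ on }\Gamma .$$

Subtract from $f$ the solution of the same interior equation with zero Dirichlet data. The $H^2$ norm of that solution is at most a power of $|s|$ times $\|(F_1,F_2)\|$. Apply Proposition 2.1 and (2.2) to the difference. This gives $\|(f,g)\|\le C|s|^p\|(F_1,F_2)\|$ for some $p$. Since $A$ has compact resolvent, $(s+A)^{-1}$ exists on $\Lambda$ and has norm at most $C|s|^p$.

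Take $k_0>p+C_0T+2$. For $0\le t\le T$ define

$$G(t)=\sum_{j=0}^{k_0-1}\frac{t^j}{j!}(-A)^{j-k_0}+\frac1{2\pi i}\int_{\partial\Lambda}e^{st}s^{-k_0}(s+A)^{-1}ds .$$

The integral converges absolutely, also after applying $A$ or $\partial_t$. Closing the contour to the right gives $G(0)=(-A)^{-k_0}$. Moreover,

$$\dot G+AG=-\frac{t^{k_0-1}}{(k_0-1)!}+\frac1{2\pi i}\int_{\partial\Lambda}e^{st}s^{-k_0}ds=0 .$$

So $S(t)G(t)$ is constant, and we take $G=G(T)$. ∎

For $\mathbf z\in\mathcal H_{-N}$, the orbit $S(t)\mathbf z=\partial_t^NS(t)A^{-N}\mathbf z$ defines an extendible distribution solution $z$ of (1.3) with $v=0$. Likewise $\Psi_T$ extends to a bounded map $\mathcal H_{-N}\to H^{-N}(0,T;\mathcal U)$, and $\Psi_TA\mathbf z=\partial_t\Psi_T\mathbf z$.

We use the following known facts about such solutions. They come from Melrose and Sjöstrand [15, 16] and from Bardos, Lebeau and Rauch [2, Sections 2 and 3].

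* **(F1)** The boundary wave front set of $z$ lies in the compressed characteristic set. Each of its points is the endpoint of a ray that stays in it for all earlier positive times.
* **(F2)** If $z|_\Gamma$ and $\partial_\nu z|_\Gamma$ are microlocally smooth at a nondiffractive point, that point is not in the wave front set.
* **(F3)** Suppose that straight lines have only finite-order contact with $\Gamma$. Then (F1) and (F2) also hold for the $H^1$ wave front set, with traces microlocally in $H^1$ and $L^2$ respectively.

The usual compactness argument does not give observability here, because the initial energy of (1.3) is not controlled by its final energy. Lemma 3.1 supplies the missing compactness.

**Proposition 3.1.** Under Assumptions 1.1 and 1.2 there is an integer $k_1$ such that

$$\|\mathbf z\|_{-k_1}\le C\|\Psi_T\mathbf z\|_{L^2},\qquad \mathbf z\in\mathcal H. \tag{3.2}$$

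If lines have only finite-order contact with $\Gamma$, then also

$$\|S(T)\mathbf z\|\le C\|\Psi_T\mathbf z\|_{L^2},\qquad \mathbf z\in\mathcal H. \tag{3.3}$$

*Proof.* Let $\mathbf z\in\mathcal H_{-N}$ for some $N$, and suppose that $\Psi_T\mathbf z\in H^m(0,T;\mathcal U)$ for all $m$. The operator $\partial_t$ is elliptic on the characteristic set. So $z|_\Gamma$ is microlocally smooth at characteristic points over $(0,T)\times\Gamma_1$, and the boundary condition gives the same for $\partial_\nu z$. By (F1), (F2) and Assumption 1.1, $z$ is smooth near $\{T\}\times\overline\Omega$. Hence $S(T)\mathbf z\in\mathcal H$, and (3.1) gives $\mathbf z\in\mathcal H_{-k_0}$.

Apply the closed graph theorem on the Fréchet space of all such $\mathbf z\in\mathcal H_{-k_0-1}$. For some $m$ we obtain

$$\|S(T)\mathbf z\|\le C\big(\|\Psi_T\mathbf z\|_{H^m}+\|\mathbf z\|_{-k_0-1}\big).$$

On an interval, $\|g\|_{H^m}\le C(\|\partial_t^mg\|_{L^2}+\|g\|_{H^{-k_0-1}})$. This holds for Hilbert-valued $g$ by summing over an orthonormal basis. Using (3.1) again, we get

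$$\|\mathbf z\|_{-k_0}+\|S(T)\mathbf z\|\le C\big(\|\Psi_TA^m\mathbf z\|_{L^2}+\|\mathbf z\|_{-k_0-1}\big). \tag{3.4}$$

Let $\mathcal N$ be the kernel of $\Psi_T$ in $\bigcup_N\mathcal H_{-N}$. It is invariant under $A$, and it lies in $\mathcal H_{-k_0}$ by the first paragraph. By (3.4) and the compact embedding $\mathcal H_{-k_0}\subset\mathcal H_{-k_0-1}$, it is finite-dimensional.

If $\mathcal N\ne\{0\}$, it contains an eigenvector $(\phi,\lambda\phi)$ of $A$, with $\lambda\ne0$. Then $\Delta\phi=\lambda^2\phi$ and $\phi=\partial_\nu\phi=0$ on $\Gamma_1$. Unique continuation gives $\phi=0$. So $\mathcal N=\{0\}$.

Now suppose that $\mathbf z_j\in D(A^\infty)$ satisfy $\|\mathbf z_j\|_{-k_0-1}=1$ and $\Psi_TA^m\mathbf z_j\to0$. By (3.4), a subsequence converges in $\mathcal H_{-k_0-1}$ to some $\mathbf z\neq0$ with $A^m\mathbf z\in\mathcal N$. This is impossible. Hence the last term of (3.4) can be dropped for $\mathbf z\in D(A^\infty)$. Replacing $\mathbf z$ by $A^{-m}\mathbf z$ and using density gives (3.2) with $k_1=k_0+m$.

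Under finite-order contact, (F3) shows that $\Psi_T\mathbf z\in L^2$ already implies $S(T)\mathbf z\in\mathcal H$. The same argument then works with $m=0$ and gives (3.3). ∎

## 4 State feedback

For $\omega>0$ define

$$\Psi^\omega\mathbf z=e^{-\omega\,\cdot}B^*S(\cdot)\mathbf z\in L^2(0,\infty;\mathcal U),\qquad Q=(\Psi^\omega)^*\Psi^\omega .$$

The operator $Q$ is the Gramian of the dissipative problem, and it is injective by (3.2). Let $X$ be the range of $(\Psi^\omega)^*$, with the norm

$$\|\mathbf w\|_X=\min\{\|g\|_{L^2}:\ (\Psi^\omega)^*g=\mathbf w\}.$$

This is a Hilbert space, continuously embedded in $\mathcal H$. The subspace $Q\mathcal H$ is dense in it, and $\|Q\mathbf z\|_X=\|\Psi^\omega\mathbf z\|_{L^2}$. The feedback is

$$u=qy_t-\beta y-B^*Q^{-1}\mathbf w. \tag{4.1}$$

**Theorem 4.1.** Let Assumptions 1.1 and 1.2 hold.

1. Every state in $D(A^{*k_1})$, and so every state in $\mathcal D_{k_1}$, can be steered to rest at time $T$. The control depends linearly and continuously on the state. Moreover, $D(A^{*k_1})\subset X$ continuously.

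2. The closed loop (1.1), (4.1), first defined on $QD(A)$, extends uniquely to a $C_0$-semigroup on $X$. Its orbits are trajectories of (1.1). They satisfy $v(t)=K\mathbf w(t)$ for almost every $t$, where $K$ is a fixed extension of $-B^*Q^{-1}|_{QD(A)}$, and
$$e^{2\omega t}\|\mathbf w(t)\|_X^2+\int_0^te^{2\omega\sigma}\|v(\sigma)\|_{\mathcal U}^2\,d\sigma=\|\mathbf w(0)\|_X^2. \tag{4.2}$$

3. The space $X$ contains every state from which some control with $e^{\omega t}v\in L^2$ makes $\mathbf w(t)\to0$ in $\mathcal H$.

4. If lines have only finite-order contact with $\Gamma$, then every state from which some trajectory on $[0,T]$ issues can be steered to rest at time $T$. It therefore lies in $X$.

*Proof.* By (1.4), the states that can be steered to rest at time $T$ form the range of $\Psi_T^*$, which is contained in $X$. By (3.2) there is a bounded operator $Y$ with $A^{-k_1}=Y\Psi_T$. Hence $(A^*)^{-k_1}=\Psi_T^*Y^*$, which proves part 1.

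In the same way, (3.3) gives $\operatorname{Ran}S(T)^*\subset\operatorname{Ran}\Psi_T^*$. Together with (1.4), this proves part 4. Part 3 follows from (1.4) with $t=0$ and $t'\to\infty$.

For part 2, take $\mathbf z\in\mathcal H$ and put

$$\mathbf w(t)=e^{-2\omega t}QS(t)\mathbf z,\qquad v(t)=-e^{-2\omega t}B^*S(t)\mathbf z .$$

The definition of $Q$ gives $\mathbf w(t)=-\Psi_\infty^*\,v(t+\cdot)$. Splitting the time integral at $t'$ yields (1.4), so this is a trajectory. If $\mathbf z\in D(A)$, then $v=-B^*Q^{-1}\mathbf w$. Furthermore,

$$\|\mathbf w(t)\|_X^2=e^{-4\omega t}\|\Psi^\omega S(t)\mathbf z\|_{L^2}^2=e^{-2\omega t}\int_t^\infty e^{2\omega\sigma}\|v(\sigma)\|_{\mathcal U}^2\,d\sigma ,$$

which is (4.2).

The maps $\mathbf w(0)\mapsto\mathbf w(t)$ form a semigroup on $Q\mathcal H$ that is strongly continuous for the norm of $X$. By (4.2), these maps and the map $\mathbf w(0)\mapsto v$ extend by continuity to $X$. Relations (1.4) and (4.2) pass to the limit. The space $QD(A)$ is dense, invariant and contained in the domain of the generator. It is therefore a core, which gives uniqueness.

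Finally, define $K\mathbf w(0)=\lim_{\tau\downarrow0}\tau^{-1}\int_0^\tau v$ whenever the limit exists. By the semigroup property, $v(t)=K\mathbf w(t)$ at every Lebesgue point of $v$. ∎

## 5 Observer design

Let $\Phi_T\in\mathcal L(L^2(0,T;\mathcal U))$ be the map $v\mapsto z_t|_{\Gamma_1}$ for (1.3) with zero initial state. By (3.2), $\Psi_T$ has a bounded left inverse $\mathcal O:L^2(0,T;\mathcal U)\to\mathcal H_{-k_1}$. For $t\ge T$, define the estimate $\hat{\mathbf w}(t)$ by

$$\Theta\hat{\mathbf w}(t)=-\mathcal O\big[y_t(t-\cdot)+\Phi_T\,v(t-\cdot)\big]. \tag{5.1}$$

It uses only the input and output on $[t-T,t]$.

**Theorem 5.1.** Let Assumptions 1.1 and 1.2 hold. Along every trajectory, $\hat{\mathbf w}(t)=\mathbf w(t)$ for $t\ge T$.

Let $k=k_0+k_1$. Apply (1.2) with $v=0$ on $[0,T]$, and then apply on $[T,2T]$ the control of Theorem 4.1(1) computed from $\hat{\mathbf w}(T)$. For every initial state in $\mathcal D_k$, this output feedback produces a unique trajectory, and $\mathbf w(2T)=0$.

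*Proof.* The function $\sigma\mapsto w(t-\sigma)$ solves (1.3) with input $v(t-\cdot)$ and initial state $\Theta\mathbf w(t)$. Hence

$$-y_t(t-\cdot)=\Psi_T\Theta\mathbf w(t)+\Phi_Tv(t-\cdot),$$

and the first claim follows.

By (3.1), $S(T)^*$ is injective. So (1.4) shows that a trajectory on an interval of length $T$ is determined by its initial state and by $v$. For $\mathbf w(0)\in\mathcal D_k$ and $v=0$, the equation $S(T)^*\mathbf w(T)=\mathbf w(0)$ has the solution

$$\mathbf w(T)=G^*(-A^*)^{k_0}\mathbf w(0)\in D(A^{*k_1}).$$

Theorem 4.1(1) now applies. ∎

Theorems 4.1 and 5.1 prove Theorem 1.1(1).

## 6 Obstructions to stabilization

The results of this section use neither Assumption 1.1 nor any condition on $\Gamma_1$. A function $w\in H^1((0,T)\times\Omega)$ is a *weak trajectory* from $(0,w_1)$ if

$$\int_\Omega w_1\,z(0)=\int_0^T\!\!\int_\Omega w\,\Box z+\int_0^T\!\!\int_{\Gamma_0}w\,(\partial_\nu z+qz_t) \tag{6.1}$$

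for all smooth $z$ that vanish near $t=T$ and near $\overline{\Gamma_1}$. Integration by parts shows that every trajectory from $(0,w_1)$ is a weak trajectory, whatever the control.

**Theorem 6.1.** Suppose that $q>1$, or that $q=1$ and $\kappa>0$ at some point of $\Gamma_0$. Let $\mathcal F$ be the Fréchet space $\bigcap_kH_0^k(\Omega)$. The set of $w_1\in\mathcal F$ for which $(0,w_1)$ has a weak trajectory on some time interval is meagre.

*Proof.* We first construct approximate solutions of the dissipative problem that decay very fast. Choose a small open set $O\Subset\Gamma_0$, with $\kappa>0$ on $\overline O$ if $q=1$. On $O$ take a real solution $\varphi$ of the eikonal equation

$$|d\varphi|^2=q^2-1\quad(q>1),\qquad\qquad |d\varphi|^2=\kappa\quad(q=1).$$

Fix $0\ne a\in C_c^\infty(O)$. By (2.1), for $\tilde z=J^{1/2}z$ the equations to be solved are

$$\tilde z_{tt}-\tilde z_{rr}+L(r)\tilde z=0,\qquad \big(q\tilde z_t-\tilde z_r-\tfrac\kappa2\tilde z\big)\big|_{r=0}=0. \tag{6.2}$$

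Let $\lambda$ be a large parameter. Below, "polynomial" means a polynomial in $(\tau,\sigma)$ with coefficients in $C_c^\infty(O)$.

If $q>1$, put $d=1$, $\tau=\lambda t$, $\sigma=\lambda r$ and $\tilde z=e^{i\lambda\varphi-\tau-q\sigma}p$. Remove the exponential and divide the two equations by $\lambda^2$ and $\lambda$. Their leading part is

$$\mathcal L_0p=\Big((\partial_\tau^2-2\partial_\tau-\partial_\sigma^2+2q\partial_\sigma)p,\ \ (q\partial_\tau-\partial_\sigma)p\big|_{\sigma=0}\Big). \tag{6.3}$$

It annihilates $p=a$.

If $q=1$, put $d=2$, $\tau=\lambda^2(t+r)$, $\sigma=\lambda^2r$ and $\tilde z=e^{i\lambda\varphi-\tau}(p^0+\lambda^{-2}p^1)$. Here $p^0$ is independent of $\sigma$, and $p^1|_{\sigma=0}=0$. Remove the exponential and divide the first equation by $\lambda^2$. With $D=\partial_\tau-1$, the leading part is

$$\mathcal L_0(p^0,p^1)=\Big(\kappa p^0-(2D+\partial_\sigma)\partial_\sigma p^1,\ \ -\big(\partial_\sigma p^1+\tfrac\kappa2p^0\big)\big|_{\sigma=0}\Big). \tag{6.4}$$

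It annihilates $(a,-\sigma\kappa a/2)$.

In both cases, Taylor expansion of $L(r)$ turns (6.2) into a formal series $\mathcal L_0+\sum_{j\ge1}\lambda^{-j}\mathcal L_j$ of operators that preserve polynomials. By Lemma A.2, $\mathcal L_0$ is onto. So the element of its kernel given above extends recursively to a formal solution.

Truncate this solution at high order, and multiply by cutoffs in $t$ and $r$ that equal $1$ near $0$. Polynomials are bounded after multiplication by the exponential, and the cutoff errors are exponentially small. For all integers $j,M\ge1$ we thus obtain test functions $z_\lambda^{j,M}$ for $T=1/j$ such that

$$|\Box z_\lambda^{j,M}|+|(\partial_\nu+q\partial_t)z_\lambda^{j,M}|_{\Gamma}|\le C_{j,M}\lambda^{-M},$$

$$z_\lambda^{j,M}(0)=e^{i\lambda\varphi-q\lambda^dr}\big(a+O(\lambda^{-1})\big)\qquad\text{for }\lambda^dr\le2 .$$

Suppose that $(0,w_1)$ has a weak trajectory on $[0,1/j]$ of $H^1$ norm at most $j$. By (6.1), $w_1$ belongs to

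$$\mathcal E_j=\Big\{w_1\in\mathcal F:\ \Big|\int_\Omega w_1z_\lambda^{j,M}(0)\Big|\le C'_{j,M}\lambda^{-M}\ \text{ for all }M\text{ and all }\lambda\ge1\Big\},$$

where the constants $C'_{j,M}$ do not depend on $w_1$. This set is closed, convex and symmetric. If it had an interior point, it would contain the intersection of $\mathcal F$ with a ball about $0$ in some $H^k$.

Take $0\le\vartheta\in C_c^\infty((1,2))$ with $\vartheta\ne0$. For small $c>0$, the functions

$$w_1=c\,\lambda^{-dk}e^{-i\lambda\varphi}\,\bar a\,\vartheta(\lambda^dr)$$

lie in that ball. For large $\lambda$, their pairing with $z_\lambda^{j,M}(0)$ has modulus at least $c'\lambda^{-d(k+1)}$. This is a contradiction when $M>d(k+1)$. So each $\mathcal E_j$ is nowhere dense, and the set in the statement is contained in $\bigcup_j\mathcal E_j$. ∎

We turn to lower bounds for the loss. Let $q\le1$, and consider a broken ray in $\Omega$ that starts at an interior point at time $0$. Suppose that its first $N$ reflections occur before time $T$, at points $x_1,\dots,x_N\in\Gamma_0$.

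We call it a *critical beam of order $N$* if there are real smooth functions $\varphi_0,\dots,\varphi_N$ with the following properties. The function $\varphi_j$ is defined near the $j$-th segment, the last segment being cut short. It satisfies $|\nabla\varphi_j|=1$, and its gradient points along that segment. On $\Gamma$ near $x_j$,

$$\varphi_{j-1}=\varphi_j,\qquad \partial_\nu\varphi_{j-1}=q=-\partial_\nu\varphi_j .$$

**Theorem 6.2.** Let $q\le1$, and suppose that $(0,w_1)$ has a weak trajectory on $[0,T]$ for every $w_1\in H_0^k(\Omega)$. If there is a critical beam of order $N$, then $k\ge N$. In particular, $k\ge1$ in every domain. For each $q<1$ and each $N$, there are a convex domain and a partition satisfying Assumption 1.1 for which $k\ge N$.

*Proof.* Put

$$z=\sum_{j=0}^Ne^{i\lambda(\varphi_j-t)}\sum_{m=j}^N\lambda^{-m}a_{j,m},\qquad \mathcal B=\partial_\nu+q\partial_t ,$$

with the convention $a_{j,j-1}=0$. Solve the transport equations

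$$i\,(2\partial_t+2\nabla\varphi_j\cdot\nabla+\Delta\varphi_j)\,a_{j,m}=\Box a_{j,m-1}.$$

The initial data are $a_{0,0}(0)=a$ and $a_{0,m}(0)=0$ for $m\ge1$, where $0\ne a\in C_c^\infty(\Omega)$ has small support near the starting point. For $j\ge1$, the data on $\Gamma$ near $x_j$ are

$$2iq\,a_{j,m}=\mathcal B(a_{j-1,m-1}+a_{j,m-1}).$$

All amplitudes are supported in a thin tube around the ray. At $x_j$, the term of order $\lambda$ in $\mathcal B$ vanishes on the incoming wave and equals $-2iq\lambda$ on the outgoing wave. Hence $\Box z$ and $\mathcal Bz|_\Gamma$ are $O(\lambda^{-N})$.

Cut off the last wave in time, shortly after it has left $\Gamma$. Up to $O(\lambda^{-N})$, this adds to $\Box z$ a term $\lambda^{1-N}e^{i\lambda(\varphi_N-t)}g$ with $g\in C_c^\infty((0,T)\times\Omega)$. Its pairing with $w\in H^1$ is $O(\lambda^{-N})$, by one integration by parts in $t$. So (6.1) shows that

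$$\lambda^N\int_\Omega w_1e^{i\lambda\varphi_0}a$$

is bounded in $\lambda\geq1$ for each $w_1\in H_0^k$. By the Banach–Steinhaus theorem, it is at most $C\|w_1\|_{H^k}$ in modulus. The choice $w_1=e^{-i\lambda\varphi_0}\bar a$ gives $\lambda^N\le C\lambda^k$, so $k\ge N$.

A critical beam of order one exists near any point of $\Gamma_0$, for any $T>0$. To construct it, solve $|d\varphi|^2=1-q^2$ locally on $\Gamma$, taking $\varphi=0$ if $q=1$. Then solve the two noncharacteristic eikonal problems with boundary value $\varphi$ and normal derivative $\pm q$.

For the last claim, take a smooth convex domain between two horizontal hyperplanes, whose boundary contains a large flat disc in each of them. Take a zigzag ray with directions $(\sqrt{1-q^2},0,\dots,0,\pm q)$ that reflects $N$ times on these discs. Let $\Gamma_0$ consist of $N$ small discs about the reflection points, with disjoint horizontal projections of their closures. With linear phases, this is a critical beam of order $N$.

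It remains to check Assumption 1.1. A ray is straight until it meets a nondiffractive point, so it meets one in each time interval longer than $\operatorname{diam}\Omega$. As long as these points lie in $\overline{\Gamma_0}$, they are reflections on the flat faces, and the horizontal velocity stays constant. The ray then visits each small disc at most once. So Assumption 1.1 holds for $T>(N+1)\operatorname{diam}\Omega$. Any time for which it holds exceeds the last reflection time of the beam. ∎

## 7 An exact loss of one derivative

**Theorem 7.1.** Let $q<1$ and $\Omega=\Omega_1\setminus\mathcal K$. Here $\Omega_1$ is a bounded convex open set, $\mathcal K\subset\Omega_1$ is a compact convex body, and both boundaries are smooth with positive curvature. Let $\Gamma_0=\partial\mathcal K$, $\Gamma_1=\partial\Omega_1$ and $T>2\operatorname{diam}\Omega_1$. Then every state in $\mathcal D_1$ can be steered to rest at time $T$, and $\mathcal D_1\subset X$ continuously for every $\omega>0$.

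*Proof.* Assumption 1.1 and the finite-order contact condition hold. By Theorem 4.1(4), it suffices to construct one trajectory on $[0,T]$ from each state in $\mathcal D_1$. Continuity of the inclusion then follows from the closed graph theorem. We construct the trajectory in the exterior domain $\Omega^e=\mathbb R^n\setminus\mathcal K$.

**Step 1: an exterior estimate.** We claim that there is $\gamma_0$ such that

$$\|w\|_{L^2(\Gamma_0)}\le\|\partial_\nu w-qsw\|_{L^2(\Gamma_0)} \tag{7.1}$$

whenever $\operatorname{Re}s\ge\gamma_0$, $w\in H^2(\Omega^e)$ and $\Delta w=s^2w$.

Repeat Steps 1–4 of the proof of Proposition 2.1. Now $\gamma\to\infty$ and $\|b\|\le h$, which suffices when $q<1$. The condition $\gamma/\log(1/h)\to\infty$ was used only to discard the term $h\eta'Z_jU$ in (2.10). It is therefore enough to prove that $Z_jU=O(h^4)$ on $\operatorname{supp}\eta'$.

By Green's representation formula, on that set $w$ is an integral over $x'\in\Gamma_0$ of $e^{-s|x-x'|}$ times smooth amplitudes of polynomial size in $|s|$. If $\zeta_0\ne\pm i$, it is $O(h^\infty)$. If $\zeta_0=\pm i$, nonstationary phase shows that its semiclassical wave front set lies in

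$$\Big\{\Big(x,\ i\zeta_0\frac{x-x'}{|x-x'|}\Big):\ x'\in\Gamma_0\Big\}.$$

By convexity, $c=\nabla r(x)\cdot(x-x')/|x-x'|$ is bounded below by a positive constant there. At such a point, the symbol of $h\partial_r$ is $-\zeta_0c$, and $\rho$ tends to $\zeta_0\sqrt{1-\ell}=\zeta_0c$. So $h\partial_r-E$ is elliptic on the part of the wave front set of $U$ that lies over $\operatorname{supp}a_j$. By (2.8), $(h\partial_r-E)U=O(h^4)$ microlocally there. Elliptic regularity gives $Z_jU=O(h^4)$, and (7.1) follows.

By the Fredholm alternative and density, the exterior problem with boundary datum $\partial_\nu w-qsw\in L^2(\Gamma_0)$ has a unique $H^1$ solution for $\operatorname{Re}s\ge\gamma_0$. This solution is holomorphic in $s$ and satisfies (7.1).

**Step 2: the trajectory.** Extend the initial state in $\mathcal D_1$ by zero to $\Omega^e$. Let $w^0$ solve the exterior wave equation with this initial state and with the dissipative condition $\partial_\nu w^0+w^0_t=0$ on $\Gamma_0$. The initial state lies in the domain of the generator, so $w^0\in C(H^2)\cap C^1(H^1)$. The energy identities for $w^0$ and $w^0_t$ give

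$$g:=(1+q)\,w_t^0|_{\Gamma_0}\in H_0^1(0,\infty;L^2(\Gamma_0)).$$

We seek a correction $w^1$ with zero initial state and $(\partial_\nu-q\partial_t)w^1=g$ on $\Gamma_0$. Define its Laplace transform $\hat w^1(s)$ by Step 1. By (7.1) and (2.2), for $\operatorname{Re}s\ge\gamma_0$,

$$\|s\hat w^1\|_{L^2(\Gamma_0)}+\|\partial_\nu\hat w^1\|_{L^2(\Gamma_0)}+\|\nabla\hat w^1\|_{L^2(\Omega^e)}+\|s\hat w^1\|_{L^2(\Omega^e)}\le C\|s\hat g\|_{L^2(\Gamma_0)} .$$

By the Paley–Wiener theorem, $w^1$ is an $H^1_{\rm loc}$ solution that vanishes for $t<0$. The traces $w^1_t$ and $\partial_\nu w^1$ on $\Gamma_0$ are locally square integrable.

Since $w^1=0$ for $t<0$, interior propagation of singularities shows that every singular ray comes from $\mathcal K$. Such rays cross $\Gamma_1$ transversally. Near transversal directions, $\Box$ is strictly hyperbolic in the variable normal to $\Gamma_1$. The energy estimate in that variable [13, Chapter XXIII] shows that $w^1_t$ and $\partial_\nu w^1$ are locally square integrable on $\mathbb R\times\Gamma_1$ as well.

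Mollify in time and apply the energy identity in $\Omega$ to differences. This gives $(w^1,w^1_t)\in C((-\infty,T];\mathcal H)$. So $w=(w^0+w^1)|_\Omega$ is a trajectory with the prescribed initial state. ∎

Theorems 6.1, 6.2 and 7.1 prove parts 2 and 3 of Theorem 1.1.

## 8 Conclusions

In dimension at least two, boundary anti-damping cannot be compensated in the energy space. Under the geometric control condition it can be compensated with a finite loss of derivatives when $q<1$, and it cannot when $q>1$. At $q=1$ the sign of the mean curvature decides.

One case is not covered. It occurs when $q=1$, the two boundary parts touch, and $\kappa\le0$ on $\Gamma_0$ but takes positive values arbitrarily close to the interface. We also have not determined the least loss in a general domain. Finally, the feedback and the observer use the exact model, and we make no claim about robustness to modelling errors.

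## Appendix

**Lemma A.1.** Let $L=L(0)$, and let $W\ge0$ be smooth and not identically zero on any component of $\Gamma$. Let $s_j\to\infty$ with $\operatorname{Re}s_j\ge0$. Suppose that $f_j\in H^1(\Gamma)$ is bounded in $L^2(\Gamma)$ and that

$$\|(L+s_jW)f_j\|_{H^{-1}}\le C|s_j|^{-1}\big(1+\|f_j\|_{H^1}\big).$$

Then $f_j\to0$ in $L^2(\Gamma)$.

*Proof.* We omit the index. Write $l(f,\phi)=\langle Lf,\phi\rangle$ and $e=(L+sW)f$. For real $\alpha$ and $\alpha'\geq0$, rotation by half the argument of $s$ gives

$$\alpha+|s|\alpha'\le\sqrt2\,|\alpha+s\alpha'|. \tag{A.1}$$

Pair $e$ with $f$, and use (A.1) and Gårding's inequality. This shows that $f$ is bounded in $H^1$ and that $\int W|f|^2\to0$. In particular, $\|e\|_{H^{-1}}=O(|s|^{-1})$.

Let $\mathcal V=\{\phi\in H^1:W\phi=0\}$. On $\mathcal V$ the form $l$ is Fredholm. So its kernel $\mathcal V_0$ is finite-dimensional, and $l$ is invertible on $\mathcal V_1=\mathcal V\ominus\mathcal V_0$. Put

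$$\mathcal V_2=\{\phi\in H^1:\ l(\phi,\mathcal V_1)=0,\ \phi\perp\mathcal V_0\}.$$

Then $H^1=\mathcal V_0\oplus\mathcal V_1\oplus\mathcal V_2$ topologically, and $\mathcal V_2\cap\mathcal V=\{0\}$.

There is $C_1$ such that

$$l(\phi,\phi)+C_1\int W|\phi|^2\ge0\qquad\text{for all }\phi\in\mathcal V_2. \tag{A.2}$$

Otherwise a sequence of counterexamples, normalized in $L^2$, would be bounded in $H^1$. It would have a nonzero limit point in $\mathcal V_2\cap\mathcal V$.

Write $f=\phi_0+\phi_1+\phi_2$ with $\phi_i\in\mathcal V_i$. Pairing $e$ with $\phi_0$ gives $l(\phi_2,\phi_0)=O(|s|^{-1})$. Pairing $e$ with $\phi_2$ then gives

$$l(\phi_2,\phi_2)+s\int W|\phi_2|^2=O(|s|^{-1}).$$

By (A.1) and (A.2), $(|s|-C_1)\int W|\phi_2|^2\le C|s|^{-1}$. Since $Wf=W\phi_2$, the functions $g=sW^{1/2}f$ are bounded in $L^2$.

Pass to any subsequence along which $f\rightharpoonup f_\infty$ in $H^1$ and $g\rightharpoonup g_\infty$ in $L^2$. Then $Wf_\infty=0$ and $Lf_\infty=-W^{1/2}g_\infty$. The function $Lf_\infty\in L^2$ vanishes almost everywhere on $\{W=0\}$. It also vanishes on the open set $\{W>0\}$, because $f_\infty$ vanishes there.

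So $Lf_\infty=0$ on $\Gamma$, and $f_\infty$ vanishes on an open subset of each component. Unique continuation for second-order elliptic equations [13, Section 17.2] gives $f_\infty=0$. Rellich's theorem completes the proof. ∎

**Lemma A.2.** Consider the operator (6.3) for $q>1$, and the operator (6.4) for $\kappa>0$. Each maps polynomials onto pairs $(F(\tau,\sigma),G(\tau))$ of polynomials. Each has a linear right inverse that preserves coefficients in $C_c^\infty(O)$.

*Proof.* Consider (6.3). The operator $2(q\partial_\sigma-\partial_\tau)$ maps homogeneous polynomials of degree $m+1$ onto those of degree $m$. It annihilates $(q\tau+\sigma)^{m+1}$. On that polynomial, the boundary operator gives

$$(m+1)(q^2-1)(q\tau)^m\ne0 .$$

So we can match the parts of highest degree of $F$ and $G$. The second-order terms lower the degree further, and we conclude by induction on the degree.

Consider (6.4). The operators $D$ and $2D+\partial_\sigma$ are invertible on polynomials, since each is a nonzero constant plus a locally nilpotent operator. The first equation gives

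$$\partial_\sigma p^1=(2D+\partial_\sigma)^{-1}(\kappa p^0-F),$$

which determines $p^1$ because $p^1|_{\sigma=0}=0$. Since $D^{-1}+1=D^{-1}\partial_\tau$, the second equation becomes

$$-\tfrac\kappa2D^{-1}\partial_\tau p^0=G-\big[(2D+\partial_\sigma)^{-1}F\big]_{\sigma=0}.$$

It is solved by one integration in $\tau$. ∎
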